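# Statistical and Computational Limits of Learning Tensor Representations for Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Guo, Hsu and Mandal model meta-learning with task side information by a shared order-3 tensor of CP-rank $r$. We determine how many training tasks are needed to learn this tensor from Gaussian features once the shared input subspace is known. The answer covers every number $n$ of samples per task and every dimension $d$ of the side information. Put $L=1+r/n$. Without computational constraints, the number of tasks is of order $dL^2$. For low-degree polynomials it is
$$dL^2+r^2L^2+\min\{drL,\ r^2L^4\}$$
up to logarithmic factors, and a polynomial-time method of moments attains this bound. The obstruction extends to the meta-test phase. Until the number of tasks reaches the sum of the last two terms, no low-degree meta-learner improves on the matrix model in few-shot prediction, although knowing the tensor can reduce the error by an arbitrarily large factor.

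## 1 Introduction

In the matrix model of meta-learning, the regression vectors of all tasks lie in one low-dimensional subspace [18]. Deng, Guo, Hsu and Mandal [7] refine this model so that the representation responds to observed features of a task. Their shared parameter is a tensor with orthogonal factors. Each rank-one component pairs a direction in input space with a direction in the space of side information.

The method of moments in [7] estimates the column spaces of the first two factors. Column spaces do not reveal which directions are paired, and this pairing is what the tensor model adds to the matrix model. Two questions follow. (1) How many tasks does it take to pass from the subspace to the tensor, with and without a computational constraint? (2) With fewer tasks, can a learner still benefit from the tensor structure on a new task?

### 1.1 Contributions

Suppose there are $T$ tasks with $n$ samples each, and define
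$$L=1+\frac rn,\qquad T_{\rm stat}=dL^2,\qquad T_0=r^2L^2+\min\{drL,\ r^2L^4\}.$$

**Statistical Threshold.** Order $T_{\rm stat}$ tasks are necessary and sufficient to estimate the identifiable part of the tensor to constant relative error.

**Computational Threshold.** Polynomials of polylogarithmic degree need $T_{\rm stat}+T_0$ tasks, up to logarithmic factors. An efficiently computable polynomial of degree $O(\log^2 d)$ matches this bound. There are four regimes.

| Side information | Tasks needed | Bottleneck |
|---|---|---|
| $d\le rL$ | $r^2L^2$ | finding the paired bases inside the column spaces |
| $rL\le d\le rL^3$ | $drL$ | finding the relevant subspace of the side information |
| $rL^3\le d\le r^2L^2$ | $r^2L^4$ | finding the input basis without side information |
| $d\ge r^2L^2$ | $dL^2$ | the statistical limit |

For example, let $d=r$. With one sample per task, the statistical and computational thresholds are $r^3$ and $r^4$. With $r$ or more samples per task, they are $r$ and $r^2$.

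**Meta-Test Phase.** Given $N_2=(1-\gamma)r$ noiseless samples of a new task, least squares on the shared subspace has error $\gamma r$. An accurate estimate of the tensor reduces this to $O(\gamma^2r)$. Below $T_0$ training tasks, every low-degree meta-learner has error at least $(1-o(1))\gamma r$, whether or not it tries to estimate the tensor.

### 1.2 Related Work

Tripuraneni, Jin and Jordan [18] analyzed the matrix model. Sharp rates were later obtained by Niu et al. [13] and by Cai, Chakraborty and Kpotufe [3]. These results concern the shared subspace, which we give to the learner.

The closest work is [7]. Its Lemma 1 asserts recovery of both factors once the total sample size is large, without requiring $T$ to grow with $d$. This conflicts with Theorem 1(b) below, which holds for every $n$. The restricted strong convexity used there fails, because a perturbation $a_1\otimes y\otimes e_t$ with $y\perp Y_t$ changes no response. We use the model of [7] but none of its results. With rank one and exactly observed tasks, the model becomes phase retrieval with multiplicative noise, studied by Baby et al. [2].

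If the task vectors are observed exactly and the side information is discarded, the model is an instance of independent component analysis. Auddy and Yuan [1] showed that the sample complexity of that problem is linear in the dimension, and quadratic for low-degree algorithms. See also [17] on cumulant tensors. Our thresholds for $n\ge r=d$ agree with theirs. Their computational bound concerns the worst column and the worst source distribution. Ours excludes any constant overlap for one fixed distribution, allows side information and partially observed tasks, and covers prediction. Our inefficient estimator adapts theirs.

Schramm and Wein [15] introduced cumulant bounds for low-degree estimation, with later developments in [9, 16]. Our comparison of two inner products on polynomials is close in spirit to the almost orthonormal bases of [4]. We combine the classical Gram–Charlier identity with a Markov–Bernstein inequality, so no additive noise is needed. Our cumulant recursion follows Nourdin and Peccati [14], with the Schwinger–Dyson equation of the orthogonal group [5] in place of Gaussian integration by parts.

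Finally, our algorithm draws on tensor unfolding [12], power iteration with fresh batches [11], and independent replicas within a task [13].

## 2 Preliminaries

**Response model.** As in [7], $R=A(X,Y_t,Z_t)+\varepsilon$, where $A=[\![I_r;A^1,A^2,A^3]\!]$ has orthonormal factors and $\varepsilon\sim N(0,\sigma^2)$. The input $X$, the observed task feature $Y_t\in\mathbb R^d$ and the unobserved feature $Z_t$ are independent standard Gaussian vectors, as in Section 4 of [7]. Let $a_s$ and $b_s$ be the columns of $A^1$ and $A^2$, and let $z_t=A^{3\top}Z_t\sim N(0,I_r)$. Then
$$R=\langle X,\theta_t\rangle+\varepsilon,\qquad \theta_t=\sum_{s=1}^r\langle b_s,Y_t\rangle z_{ts}\,a_s .$$

We assume $d\ge r\ge3$. We also assume that $\sigma^2$ is known and at most $r$, the variance of the signal. The value $\sigma=0$ is allowed. The column space of $A^1$ is given, so we take $X\in\mathbb R^r$ and $A^1\in O(r)$. This only strengthens the lower bounds, since input components orthogonal to that space are independent of everything else.

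Given $Y_t$, the vector $\theta_t$ is Gaussian with covariance $\Gamma(Y_t)=\sum_s\langle b_s,Y_t\rangle^2a_sa_s^\top$. The identifiable parameter is therefore
$$S=\sum_{s=1}^r a_sa_s^\top\otimes b_sb_s^\top .$$
This is a rank-$r$ projection on $\mathbb R^{rd}$, and it determines the pairs $(a_s,b_s)$ up to signs and order. The estimate $0$ has squared Frobenius error $r$.

**Training data.** For $t=1,\dots,T$ we observe $Y_t$, an input matrix $\mathcal X_t\in\mathbb R^{n\times r}$, and responses $R_t\in\mathbb R^n$. Upper bounds hold for every $A$. Lower bounds hold under the *uniform prior*, in which $A^1$ and $A^2$ are independent and uniform among matrices with orthonormal columns.

**Meta-Test data.** Task $0$ is a fresh task from the same tensor. We observe $Y_0$ and $N_2\le r$ samples $(\mathcal X_0,R_0)$. A prediction $\hat R$ at a new input $X_0$ has *excess error* $\mathbb E(\hat R-\langle X_0,\theta_0\rangle)^2$. When $\sigma=0$, minimum-norm least squares has excess error $r-N_2$. This is the baseline provided by the matrix model.

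**Notations.** An estimator or predictor has *degree $D$* if its entries are polynomials of degree at most $D$ in everything it observes. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\kappa$ for joint cumulants. The letters $c,C$ denote positive absolute constants. For a training task, put
$$Q_t=\frac{\mathcal X_t^\top R_tR_t^\top\mathcal X_t-|R_t|^2I}{n(n+1)}-I,\qquad H_t=\frac{Y_tY_t^\top-I}{2},\qquad M_t=Q_t\otimes H_t .$$
Gaussian fourth moments give $\mathbb E[Q_t\mid\theta_t,Y_t]=\theta_t\theta_t^\top-I$ and $\mathbb EM_t=S$.

## 3 Limits of Estimation

We begin with unrestricted estimators.

**Theorem 1.**

*(a) Some estimator satisfies $\mathbb E\|\hat S-S\|_F^2\le Cr\sqrt{T_{\rm stat}/T}$.*

*(b) Under the uniform prior, every estimator satisfies $\mathbb E\|\hat S-S\|_F^2\ge(1-CT/T_{\rm stat})\,r-1$.*

The next theorem is our main result.

**Theorem 2.** *Let $D\ge1$ and $\epsilon=(2D)^C\sqrt{T/T_0}$. Under the uniform prior:*

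*(a) Every estimator of degree $D$ satisfies $\mathbb E\|\hat S-S\|_F^2\ge(1-\epsilon^2)\,r-1$.*

*(b) Every predictor of degree $D$ has excess error at least $(1-\epsilon)(r-N_2)$.*

In particular, if $T\le T_0r^{-\eta}$ for a fixed $\eta>0$, all degrees up to $r^{c\eta}$ fail as $r\to\infty$. The theorem is unconditional for polynomials. Like other low-degree bounds, it is evidence of hardness for general polynomial-time algorithms, not a proof of it.

All proofs are in the appendix, and we outline this one here. We compare the true experiment with one in which the new task comes from an independent tensor. We show that every low-degree polynomial has nearly the same second moment in both.

The difference between the two experiments is a differential operator whose coefficients are cumulants of the tensors $\sum_sa_s^{\otimes2i}\otimes b_s^{\otimes2j}$. These cumulants obey the bound they would obey if the columns were independent. Three tensors dominate:
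$$\sum_sa_s^{\otimes2}\otimes b_s^{\otimes2},\qquad\sum_sb_s^{\otimes2},\qquad\sum_sa_s^{\otimes4}.$$
They produce the terms $r^2L^2$, $drL$ and $r^2L^4$ respectively.

## 4 Method-of-Moments Based Estimation

The same three tensors yield a matching algorithm. Since $S$ is a projection, a product of independent unbiased estimates of $S$ is still unbiased, and the product suppresses noise outside the range of $S$. Before multiplying, we filter each estimate through a pilot estimate of one of the other two tensors.

*Route 1* is used if $d\le rL^3$ or $n=1$. Its pilot statistic is
$$G_t=\big(|R_t|^2/n-r-\sigma^2\big)H_t,\qquad P:=\mathbb EG_t=\sum_sb_sb_s^\top .$$

*Route 2* is used otherwise. Compute $Q_t'$ and $Q_t''$ like $Q_t$, from two disjoint sets of $\lfloor n/2\rfloor$ samples. Let $\mathsf T$ be the transposition operator on $r\times r$ matrices, and put
$$G_t=\frac{\operatorname{vec}(Q_t')\operatorname{vec}(Q_t'')^\top-I-\mathsf T}{6},\qquad P:=\mathbb EG_t=\sum_s\operatorname{vec}(a_sa_s^\top)\operatorname{vec}(a_sa_s^\top)^\top .$$
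The last identity holds because the $\langle a_s,\theta_t\rangle$ are independent and symmetric, with variance $1$ and fourth moment $9$.

> **Algorithm 1.** Let $k=1+\lceil2\log_2d\rceil$. Split the tasks into $k(2k+1)$ equal batches. Each average below uses a fresh batch.
>
> 1. For $j=1,\dots,k$:
>    - Form $\hat P$ and $\hat P'$, each a product of $k$ batch averages of $G_t$.
>    - Define a linear map by $\mathcal F(Q\otimes H)=Q\otimes\hat PH\hat P'^\top$ in Route 1, and by $\mathcal F(Q\otimes H)=\hat P(Q)\otimes H$ in Route 2, where $\hat P$ acts on $\operatorname{vec}(Q)$.
>    - Set $\hat S_j=\mathcal F(\bar M)$, where $\bar M$ is a batch average of $M_t$.
> 2. Return $\hat S=\hat S_1\cdots\hat S_k$.

**Theorem 3.** *Let $0<\delta<1$ and $T\ge C\delta^{-1}(T_{\rm stat}+T_0)\log^4d$. Algorithm 1 runs in polynomial time, has degree $O(\log^2d)$, and satisfies $\mathbb E\|\hat S-S\|_F^2\le\delta r$.*

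Theorems 1(b), 2(a) and 3 together give the table in Section 1.1.

### 4.1 Meta-Test

Contract the second Kronecker factor of $\hat S$ with $Y_0Y_0^\top-I$, symmetrize, and add $I$. Call the result $\hat\Gamma$. If $\hat S=S$, then $\hat\Gamma=\Gamma(Y_0)$.

**Theorem 4.** *Suppose $\hat S$ is computed from the training data and $\mathbb E\|\hat S-S\|_F^2\le\delta r$, where $\delta\le1$.*

*(a) Let $N_2=(1-\gamma)r$ with $2/r\le\gamma\le1/4$. Least squares on the top $(1-2\gamma)r$ eigenvectors of $\hat\Gamma$ has excess error at most*
$$C\big(\gamma^2r+r\sqrt{\delta/\gamma}+\sigma^2/\gamma\big).$$

*(b) If $\sigma=0$, the predictor $X_0^\top\hat\Gamma\mathcal X_0^\top R_0/r$ has excess error at most*
$$r-3N_2+(15N_2^2+27N_2)/r+C\sqrt\delta\,r .$$

Take $\sigma=0$, fix $\gamma$, and let $\delta=\gamma^5$. By Theorems 1(a) and 4(a), $O_\gamma(T_{\rm stat})$ tasks suffice for error $O(\gamma^2r)$. By Theorem 2(b), low-degree learners remain at $(1-o(1))\gamma r$ until $T$ is near $T_0$.

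Part (b) shows that polynomials do beat the baseline once they have enough tasks. For $N_2=r/20$, small $\delta$ and large $r$, Algorithm 1 gives a predictor of degree $O(\log^2d)$ with error at most $r-2N_2$. If $d\le r^2L^2$, then $T_{\rm stat}\le2T_0$, so the threshold in Theorem 2(b) is sharp up to logarithmic factors.

## 5 Conclusion and Open Questions

We found the statistical and low-degree task complexities of learning a Gaussian tensor representation from its input subspace. Between the two thresholds, the tensor is learnable and useful, but low-degree methods gain nothing from it in few-shot prediction.

We have not shown that Theorem 2(b) is sharp when $d\gg r^2L^2$. It would also be interesting to find the thresholds for non-orthogonal factors and for tensors of higher order.

## A Gaussian Estimates

Let $h$ be a polynomial of degree at most $m$ in independent standard Gaussians, and let $g$ be one of them.

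- **(G1)** $\mathbb E|\nabla h|^2\le m\,\mathbb Eh^2$, and $\|h\|_p\le(p-1)^{m/2}\|h\|_2$ for $p\ge2$ [8]. Hence $\mathbb E|h|^2|h'|^2\le C\,\mathbb E|h|^2\,\mathbb E|h'|^2$ for vector-valued polynomials of bounded degree.
- **(G2)** $(4m+2)^{-1}\mathbb Eh^2\le\mathbb Eg^2h^2\le(4m+2)\mathbb Eh^2$.
- **(G3)** For $n\le p$, the least singular value of an $n\times p$ standard Gaussian matrix is at least $\sqrt p-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ [6].

To prove (G2), integrate by parts to get $\mathbb Eg^2h^2=\mathbb Eh^2+2\mathbb E[gh\,\partial_gh]$. By (G1), the ratio $x=\|gh\|_2/\|h\|_2$ satisfies $|x^2-1|\le2\sqrt m\,x$. So both $x$ and $1/x$ are at most $\sqrt m+\sqrt{m+1}$.

For a single task we drop the index $t$ and write $u_s=\langle b_s,Y\rangle$.

**Lemma 1.** *Fix $A$. For deterministic $\mathcal B\in\mathbb R^{rd\times rd}$ and $B\in\mathbb R^{r\times r}$,*
$$\operatorname{Var}\langle(\theta\theta^\top-I)\otimes H,\mathcal B\rangle\le C\|\mathcal B\|_F^2,\quad\operatorname{Var}\langle M,\mathcal B\rangle\le CL^2\|\mathcal B\|_F^2,\quad\mathbb E\langle Q,B\rangle^2\le CL^2\|B\|_F^2 .$$

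*Proof.* Work in the basis $(a_s)$. Let $\mathcal B_{ss'}$ be the $d\times d$ blocks of $\mathcal B$, and put $B_{ss'}=\langle\mathcal B_{ss'},H\rangle$. We may assume that each block is symmetric and that $\mathcal B_{ss'}=\mathcal B_{s's}$. Then $\mathbb E\|B\|_F^2\le\|\mathcal B\|_F^2$.

The first variable equals $\langle\theta\theta^\top-I,B\rangle$. Given $Y$, its variance is $2\sum u_s^2u_{s'}^2B_{ss'}^2$, whose mean is at most $C\|\mathcal B\|_F^2$ by (G2). Its conditional mean is $\sum_s(u_s^2-1)B_{ss}$. By the Hermite product formula, the nonconstant components of this sum have as kernels the symmetrizations of
$$\tfrac12\sum_sb_sb_s^\top\otimes\mathcal B_{ss}\qquad\text{and}\qquad2\sum_sb_sb_s^\top\mathcal B_{ss}.$$
Each sum has orthogonal terms, which proves the first bound.

Put $w=|\theta|^2+\sigma^2$. Indexing the samples of the task by $i$ and $j$,
$$n(n+1)(Q+I)=\sum_{i\ne j}R_iR_jX_iX_j^\top+\sum_iR_i^2(X_iX_i^\top-I).$$
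Given $(\theta,Y)$, the vectors $R_iX_i$ are independent, with mean $\theta$ and covariance at most $2wI$. Paired with $B$, the first sum has variance at most $C(n^3w|B\theta|^2+n^2w^2\|B\|_F^2)$, and the second at most $Cnw^2\|B\|_F^2$. Thus
$$\operatorname{Var}(\langle Q,B\rangle\mid\theta,Y)\le C\big(w|B\theta|^2/n+w^2\|B\|_F^2/n^2\big).$$
We have $\|w\|_2\le Cr$ and $\mathbb E|B\theta|^2=\sum_s\mathbb Eu_s^2|Ba_s|^2\le C\,\mathbb E\|B\|_F^2$. By (G1), the conditional variance has mean at most $CL^2\|\mathcal B\|_F^2$. This gives the second bound. The same argument with constant $B$ gives the third. ∎

## B Proof of Theorem 1

**Upper bound.** We may assume $T\ge4d$. Take $1/4$-nets of the unit spheres of $\mathbb R^r$ and $\mathbb R^d$, with at most $9^{2d}$ pairs $(a,b)$ in total. Split the tasks into $4d$ groups. Estimate each $\langle S,aa^\top\otimes bb^\top\rangle$ by the median of the group means of $\langle M_t,aa^\top\otimes bb^\top\rangle$, and let $\rho$ be the largest error.

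Lemma 1, Chebyshev's inequality and a union bound give
$$\mathbb P\big(\rho>xL\sqrt{d/T}\big)\le9^{2d}\,2^{4d}\,(C/x^2)^{2d}.$$
Hence $\mathbb E\rho\le CL\sqrt{d/T}$.

Among all possible values of $S$, let $\hat S$ minimize the largest deviation from these estimates. Then $|\langle\hat S-S,aa^\top\otimes bb^\top\rangle|\le2\rho$ on the nets. This form is quadratic in each of $a$ and $b$, so it is at most $8\rho$ in absolute value for all unit vectors. Since $\hat S-S$ is a signed sum of $2r$ such tensors, $\|\hat S-S\|_F^2\le16r\rho$.

**Lower bound.** Reveal $A^1$ and the noise, and take $A^1=I$. The prior mean of $S$ is $I/d$, and its total variance is $r-r/d\ge r-1$.

For $\|\mathcal B\|_F=1$, the function $\langle S,\mathcal B\rangle$ is 2-Lipschitz in $A^2$ for the Frobenius norm. It ignores column signs, so we may view $A^2$ as part of a Haar matrix in $SO(d)$. A 1-Lipschitz function on $SO(d)$ is subgaussian with variance proxy $C/d$ [10, Theorem 5.17]. The Donsker–Varadhan inequality then gives
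$$\mathbb E\big\|\mathbb E[S\mid\text{data}]-\mathbb ES\big\|_F^2\le\frac Cd\,I(A^2;\text{data}).$$
It therefore suffices to show that the law of one task has KL divergence at most $Cr/L^2$ from a fixed reference law.

If $n\ge r/16$, reveal $\theta$, and let the reference have $\theta\sim N(0,I)$ independent of $Y$. The divergence is $\frac r2\mathbb E(u_1^2-1-\log u_1^2)\le Cr$.

If $n<r/16$, use the reference $R\mid\mathcal X,Y\sim N(0,\mathcal X\mathcal X^\top)$. The trace terms cancel because $\mathbb E\Gamma=I$. The divergence is therefore
$$\tfrac12\mathbb E\big[\log\det\mathcal X\mathcal X^\top-\log\det\mathcal X\Gamma\mathcal X^\top\big].$$
Let $x_s$ be the columns of $\mathcal X$, and change their weights from $1$ to $u_s^2$ one at a time. Step $s$ contributes $\frac12\mathbb E\log\frac{1+h}{1+u_s^2h}$. Here $h=x_s^\top\Sigma_s^{-1}x_s$, and $\Sigma_s$ is the weighted sum of $x_jx_j^\top$ over $j\ne s$.

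The variable $h$ is independent of $u_s$. Given $h$, the contribution is at most $Ch^2$, because $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$. It is also at most $\mathbb E\log\max(1,u_s^{-2})\le C$.

With probability at least $1-Ce^{-cr}$, at least $r/4$ of the weights exceed $1/4$ and, by (G3), $\Sigma_s\succeq crI$. Each step thus contributes at most $C(n^2/r^2+e^{-cr})\le C/L^2$. Summing over $s$ completes the proof. ∎

## C Proof of Theorem 2

If $d\le rL$, condition on a uniformly random orthonormal basis of the column space of $A^2$, and on the components of all $Y_t$ orthogonal to it. Compress any estimator of $S$ to this space, which does not increase its error. This reduces the problem to $d=r$ and changes $T_0$ by at most a factor of two. Three cases remain:

- **(I)** $n>r/4$, where $T_0\le Cr^2$.
- **(II)** $n\le r/4$ and $d=r$, where $T_0\le Cr^4/n^2$.
- **(III)** $n\le r/4$ and $d>rL$, where $T_0\le C\min\{dr^2/n,\ r^6/n^4\}$.

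Let $W_0=(\theta_0,Y_0)$. For $t\ge1$, let $W_t=(\theta_t,Y_t)$ in case (I), and $W_t=(\mathcal X_t,Y_t,\mathcal X_t\theta_t/\sqrt r)$ otherwise. We call these two forms *revealed* tasks and *regression* tasks. Write $\mathbb E$ for expectation over $W=(W_0,\dots,W_T)$ under the uniform prior. Write $\mathbb E'$ for expectation when $W_0$ comes from an independent tensor.

**Lemma 2.** *Let $C_0$ be a sufficiently large absolute constant, and suppose $\epsilon=(2D)^{C_0}\sqrt{T/T_0}\le1$. In each of the three cases, all polynomials $f,g$ of degree at most $D$ in $W$ satisfy*
$$|\mathbb E'fg-\mathbb Efg|\le\epsilon\,(\mathbb Ef^2\,\mathbb Eg^2)^{1/2}.$$

We first deduce the theorem. Condition on all noise variables, on $\mathcal X_0$ and $X_0$, and in case (I) on the training inputs. These are independent of $W$. The observations are then affine in $W$, so Lemma 2 applies. We average over the conditioning afterwards.

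**Part (a).** Let $V=\hat S-\mathbb ES$ and $f=\langle V,(\theta_0\theta_0^\top-I)\otimes H_0\rangle$. Then $\mathbb Ef-\mathbb E'f=\mathbb E\langle V,S-\mathbb ES\rangle$. Lemma 1 and $\|S\|_F^2=r$ give $\mathbb Ef^2\le Crx^2$, where $x^2=\mathbb E\|V\|_F^2$. Lemma 2, with $g=1$ and degree $D+4$, yields
$$\mathbb E\|\hat S-S\|_F^2\ge x^2-C\epsilon\sqrt r\,x+r-1\ge r-1-C\epsilon^2r .$$
The constants are absorbed into the power of $2D$.

**Part (b).** Take $f=g=\hat R-\langle X_0,\theta_0\rangle$. Then $\mathbb Ef^2\ge(1-\epsilon)\mathbb E'f^2$.

Under $\mathbb E'$, the vector $\theta_0$ is rotation invariant given $Y_0$ and the training data. Let $\theta_0^\perp$ be its component orthogonal to the rows of $\mathcal X_0$. Negating $\theta_0^\perp$ preserves the joint law and leaves $\hat R$ unchanged. So the excess error under $\mathbb E'$ is at least $\mathbb E'|\theta_0^\perp|^2=r-N_2$. ∎

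*Proof of Lemma 2.* We use Lemmas 3 and 4, which are proved below. Since $T\ge1$ and $T_0\le32r^6$, taking $C_0$ large ensures that $r$ exceeds any fixed power of $2D$ that we need.

*Step 1: a differential operator.* All generating functions here are formal power series. Let $\Phi(\xi)=\mathbb Ee^{\langle\xi,W\rangle}$, define $\Phi'$ using $\mathbb E'$, and put $\Delta=\log\Phi-\log\Phi'$. Every polynomial $h$ satisfies $\mathbb Eh=(\Phi(\partial)h)(0)$. Since $\Phi'=\Phi e^{-\Delta}$,
$$\mathbb E'h=\mathbb E\big[e^{-\Delta(\partial)}h\big].\tag{1}$$

By Leibniz's rule, Cauchy–Schwarz and repeated use of Lemma 3, there is $\lambda=CD^2$ such that
$$\|\mathbb E\nabla^k(fg)\|_F\le\lambda^k\|f\|_2\|g\|_2\qquad\text{for all }k.$$
For a series $\Psi=\sum_k\langle\Psi_k,\xi^{\otimes k}\rangle$ with symmetric $\Psi_k$, set $\|\Psi\|_*=\sum_{k\le2D}\lambda^k\|\Psi_k\|_F$. Symmetrization does not increase the Frobenius norm, so this seminorm is submultiplicative. Equation (1) gives
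$$|\mathbb E'fg-\mathbb Efg|\le\big(e^{\|\Delta\|_*}-1\big)\|f\|_2\|g\|_2 .$$
It remains to prove $\|\Delta\|_*\le\epsilon/2$. From now on we discard terms of degree above $2D$.

*Step 2: one task.* For independent standard Gaussians $u$ and $z$, define
$$\psi(x,y,\rho)=\log\mathbb E\exp\big(xuz+yu+\rho u^2z^2/2\big)-y^2/2=\sum_{i,j,l}c_{ijl}\,x^{2i}y^{2j}\rho^l .$$
Sign symmetry explains the even powers, and $c_{0j0}=0$. The moment-cumulant formula and (G1) give $|c_{ijl}|\le(2D)^{C(i+j+l)}$ when $i+j+l\le2D$.

For a regression task with dual variables $(\Xi,\eta,\alpha)$, put $v=\Xi^\top\alpha/\sqrt r$ and $\rho=|\alpha|^2/r$. Integrating over $\mathcal X$ first shows that its cumulant generating function given $A$ is
$$\frac{\|\Xi\|_F^2+|\eta|^2}{2}+\sum_s\psi\big(\langle a_s,v\rangle,\langle b_s,\eta\rangle,\rho\big).$$
For a revealed task with dual variables $(v,\eta)$, the same formula holds with the $\Xi$ term omitted and $\rho=0$. The sum over $s$ equals
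$$\sum_{i,j,l}c_{ijl}\,\rho^l\,\big\langle S_{ij},\,v^{\otimes2i}\otimes\eta^{\otimes2j}\big\rangle,\qquad S_{ij}=\sum_sa_s^{\otimes2i}\otimes b_s^{\otimes2j}.$$

The tensors $S_{00}$ and $S_{10}$ do not depend on $A$, and neither does $S_{01}$ when $d=r$. So a term can depend on $A$ only if
$$i+l\ge1,\qquad(i\ge2\text{ or }j\ge1),\qquad\text{and }i+j\ge2\text{ when }d=r.\tag{2}$$
Let $K_0$ be the sum of the terms satisfying (2) for task $0$. Let $K$ be the corresponding sum over all training tasks. The tasks are independent given $A$, so
$$\Delta=\sum_{p,q\ge1}\frac1{p!\,q!}\,\kappa\big(\underbrace{K_0,\dots,K_0}_{p},\underbrace{K,\dots,K}_{q}\big),\tag{3}$$
where the cumulants are taken over the prior.

*Step 3: summing the terms.* The part of $K$ of type $(i,j,l)$ is represented by a coefficient tensor $J_{ijl}(S_{ij})$, where $J_{ijl}$ is a deterministic linear map. For one regression task, this tensor is a rearrangement of
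$$c_{ijl}\,(I_n/\sqrt r)^{\otimes2i}\otimes(I_n/r)^{\otimes l}\otimes S_{ij}.$$
Different tasks occupy disjoint coordinates. Hence
$$\|J_{ijl}\|_{\rm op}=|c_{ijl}|\sqrt T\,(n/r)^i(\sqrt n/r)^l .$$
For revealed tasks the norm is $|c_{ij0}|\sqrt T$, and for $K_0$ it is $|c_{ij0}|$.

Expand (3) by multilinearity. Each summand is a tensor product of maps $J$, applied to a joint cumulant of tensors $S_{ij}$. By Lemma 4, its seminorm is at most $r$ times a product of weights, one for each argument. With $\Lambda=(2D)^C$, an argument of type $(i,j,l)$ has weight $x^iy^j\zeta^l$, multiplied by $\sqrt T$ if it comes from $K$. Here $y=\Lambda/\sqrt d$ and
$$(x,\zeta)=\begin{cases}(\Lambda n/r^{3/2},\ \Lambda\sqrt n/r)&\text{for regression tasks},\\ (\Lambda/\sqrt r,\ 0)&\text{for revealed tasks}.\end{cases}$$
The factor $\Lambda$ absorbs $c_{ijl}$, the powers of $\lambda$, and the factor $(6k)^{2k}$ of Lemma 4, in which $k\le2D$. Each of $x,y,\zeta$ is at most $\Lambda/\sqrt r\le1/2$.

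Let $\omega_0$ and $\omega$ be the total weights of the types in $K_0$ and $K$. By (2), every monomial $x^iy^j\zeta^l$ that occurs is divisible by $x^2$, $xy$ or $y\zeta$. When $d=r$, we may replace $y\zeta$ by $y^2\zeta$. Summing geometric series gives $\omega_0\le8\Lambda^2/r\le2$ and
$$\omega\le C\Lambda^3\sqrt T\cdot\begin{cases}1/r&\text{in case (I)},\\ n/r^2&\text{in case (II)},\\ n^2/r^3+\sqrt n/(r\sqrt d)&\text{in case (III)}.\end{cases}$$
In every case $\omega\le C\Lambda^3\sqrt{T/T_0}\le1$. Therefore
$$\|\Delta\|_*\le r(e^{\omega_0}-1)(e^\omega-1)\le C\Lambda^5\sqrt{T/T_0}\le\epsilon/2 .\qquad∎$$

**Lemma 3** (Markov–Bernstein inequality). *If $r\ge CD$, every polynomial $f$ of degree at most $D$ satisfies $\mathbb E|\nabla f(W)|^2\le CD^4\,\mathbb Ef(W)^2$.*

*Proof.* Condition on $A$, and rotate coordinates so that $\theta_{ts}=Y_{ts}z_{ts}$. Then $F=f(W)$ is a polynomial of degree at most $3D$ in the Gaussian variables $(\mathcal X_t,Y_t,z_t)_t$. By (G1), $\mathbb E|\nabla F|^2\le3D\,\mathbb Ef^2$. It suffices to prove
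$$\mathbb E|\nabla_{W_t}f|^2\le CD^3\,\mathbb E|\nabla_{(\mathcal X_t,Y_t,z_t)}F|^2\tag{4}$$
for each task, and then sum over $t$.

For a revealed task, put $\chi=\nabla_\theta f$. For a regression task, let $\phi$ be the gradient of $f$ in the block $\mathcal X\theta/\sqrt r$, and put $\chi=\mathcal X^\top\phi/\sqrt r$. In both cases, for $s\le r$,
$$\partial_{z_s}F=Y_s\chi_s,\qquad\partial_{Y_s}F=\partial_{Y_s}f+z_s\chi_s .$$
For $s>r$ we have $\partial_{Y_s}F=\partial_{Y_s}f$. The two sides of (G2) give
$$\mathbb E|\chi|^2\le CD\,\mathbb E|\nabla_zF|^2,\qquad\mathbb E|\nabla_Yf|^2\le2\mathbb E|\nabla_YF|^2+CD\,\mathbb E|\chi|^2 .$$
This proves (4) for revealed tasks.

For a regression task, $n\le r/4$. By (G3), $|\phi|\le4|\chi|$ outside an event of probability $e^{-r/32}$. By Cauchy–Schwarz and (G1), that event contributes at most $27^De^{-r/64}\mathbb E|\phi|^2\le\frac12\mathbb E|\phi|^2$ to $\mathbb E|\phi|^2$. Thus $\mathbb E|\phi|^2\le32\,\mathbb E|\chi|^2$.

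Finally, $\nabla_{\mathcal X}F=\nabla_{\mathcal X}f+\phi\theta^\top/\sqrt r$. Two applications of (G2) give $\mathbb E|\phi|^2|\theta|^2/r\le CD^2\,\mathbb E|\phi|^2$. This proves (4). ∎

**Lemma 4** (Cumulants of the factors). *Let $i_l+j_l\ge1$ for $l=1,\dots,q$, and let $k=2\sum_l(i_l+j_l)\le r/4$. Under the uniform prior,*
$$\big\|\kappa(S_{i_1j_1},\dots,S_{i_qj_q})\big\|_F\le r\,(6k)^{2k}\prod_lr^{-i_l/2}d^{-j_l/2}.$$

*Proof.* Stack the rows of $\sqrt rA^1$ and $\sqrt dA^2$ into an array $(g_{es})$, with $s\le r$. Call the row indices *letters*. They form two alphabets, of sizes $r$ and $d$. For a word $w$, put
$$g_s^w=\prod_{e\in w}g_{es},\qquad m_w=\frac1r\sum_sg_s^w .$$
A *monomial* is a product of variables $m_w$, and its degree is the total length of its words. We claim that monomials $F_1,\dots,F_q$ of total degree $j\le k$ satisfy
$$|\kappa(F_1,\dots,F_q)|\le(6k)^{q+j/2}\,r^{1-q}.\tag{5}$$

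Let $e$ belong to an alphabet of size $p$. Every polynomial $h$ in the array satisfies
$$\Big(1-\frac1p\Big)\mathbb E[g_{es}h]=\mathbb E[\partial_{es}h]-\frac1p\sum_{e'}\sum_{s'\le r}\mathbb E[g_{e's}\,g_{es'}\,\partial_{e's'}h],\tag{6}$$
where $e'$ ranges over the same alphabet. To see this, complete the factor to a Haar matrix $O\in O(p)$. The vector field $\sum_{s'}(O_{es'}\partial_{e's'}-O_{e's'}\partial_{es'})$ generates a rotation, so applying it to $O_{e's}h$ gives a function of mean zero. Summing over $e'$, using $O^\top O=I$ and rescaling gives (6).

Write $F_1=m_{ew}F'$, and let $G$ be a monomial. Apply (6) to $h=g_s^wF'G$ and average over $s$. This expresses $(1-1/p)\mathbb E[F_1G]$ as a sum over the occurrences in $h$ of letters $e'$ from the alphabet of $e$. Each occurrence makes one of the following replacements in $F_1G$.

- If it lies in $w$, it replaces $m_{ew}$ by $\mathbf 1_{e=e'}\,m_{w\setminus e'}-m_{ew}/p$.
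- If it lies in a factor $m_v$ of $F'G$, it replaces $m_{ew}m_v$ by $\mathbf 1_{e=e'}\,m_{w(v\setminus e')}/r-m_{e'w}\,m_{e(v\setminus e')}/p$.

These replacements act on $G$ as a derivation. For the formal series $G=\exp(\sum_{l\ge2}t_lF_l)$, we therefore obtain
$$\mathbb E[F_1G]=\mathbb E\Big[\Big(U+U'+\sum_{l\ge2}t_lU_l\Big)G\Big].$$
Here $U,U',U_l$ are linear combinations of monomials. Call the sum of the absolute values of the coefficients the *mass*. Since $p\ge r$:

- $U$ has degree at most $\deg F_1-2$ and mass at most $k$.
- $U'$ has degree at most $\deg F_1$ and mass at most $2k/r$.
- $U_l$ has degree at most $\deg F_1+\deg F_l$ and mass at most $2\deg(F_l)/r$.

Divide by $\mathbb EG$ and extract the coefficient of $t_2\cdots t_q$. This gives
$$\kappa(F_1,\dots,F_q)=\kappa(U+U',F_2,\dots,F_q)+\sum_{l\ge2}\kappa\big(U_l,(F_{l'})_{l'\ne1,l}\big).$$

Let $\mu(q,j)$ be the maximum of $r^{q-1}|\kappa|$ over $q$-tuples of monomials of total degree at most $j$. It is finite, and we set it to zero when $q=0$ or $j<0$. A tuple of constants contributes at most $1$. In any other tuple we may take $F_1$ nonconstant. Hence
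$$\mu(q,j)\le\max\Big\{1,\ k\mu(q,j-2)+\frac{2k}r\mu(q,j)+2k\mu(q-1,j)\Big\}.$$
Because $2k/r\le1/2$, this implies $\mu(q,j)\le\max\{1,\ 2k\mu(q,j-2)+4k\mu(q-1,j)\}$. Induction proves (5).

Put $I=\sum_li_l$ and $J=\sum_lj_l$. Every entry of $S_{ij}$ has the form $r^{1-i}d^{-j}m_w$. By (5) and $q\le k/2$, each entry of the cumulant tensor is at most $(6k)^kr^{1-I}d^{-J}$ in absolute value. The prior is invariant under sign changes of rows, so an entry vanishes unless its letters can be matched in equal pairs. There are at most $k^{k/2}r^Id^J$ such entries, and the lemma follows. ∎

## D Proof of Theorem 3

The claims about degree and running time follow from the form of the algorithm. For a random matrix $G$ with centered part $N=G-\mathbb EG$, write
$$\nu(G)=\max\{\|\mathbb ENN^\top\|_{\rm op},\ \|\mathbb EN^\top N\|_{\rm op}\}.$$
Let $m\ge cT/k^2$ be the batch size.

**The pilot.** In Route 1, the scalar factor in $G_t$ has mean zero and variance at most $C(r+r^2/n)$. Also $\mathbb E|H_ty|^2\le Cd$ for unit $y$. By (G1), $\nu(G_t)\le CdrL$.

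In Route 2, Lemma 1 and (G1) give $\mathbb E\langle Q_t',B\rangle^2\|Q_t''\|_F^2\le Cr^2L^4$ when $\|B\|_F=1$. So $\nu(G_t)\le Cr^2L^4$.

In both routes $\nu(G_t)\le C(T_{\rm stat}+T_0)$, using $drL\le dL^2$ when $n=1$. Lemma 5 below therefore gives
$$\mathbb E\hat P=P,\qquad\nu(\hat P)\le2k\,\nu(G_t)/m\le1,\qquad\mathbb E\|\hat P\|_F^2\le Cr .$$
In particular, $\mathbb E\hat S_j=S$.

**The filtered average.** Extend $(b_s)$ to an orthonormal basis of $\mathbb R^d$, and write matrices in the basis $(a_s\otimes b_i)$. The law of the data is invariant under sign changes of the coordinates of $X$ and of $Y$ in these bases. It is also invariant under simultaneous permutations of the pairs $(a_s,b_s)$. All our statistics are equivariant under these maps.

Let $N=\hat S_j-S$. The sign symmetry makes $\mathbb ENN^\top$ and $\mathbb EN^\top N$ diagonal. So it suffices to bound the mean squared norm of each row and column of
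$$N=(\mathcal F(S)-S)+\mathcal F(\bar M-S).$$
We treat rows, since the argument for columns is the same.

In the two routes, the first term equals respectively
$$\sum_sa_sa_s^\top\otimes\big(\hat Pb_s(\hat P'b_s)^\top-b_sb_s^\top\big)\qquad\text{and}\qquad\sum_s(\hat P-P)(a_sa_s^\top)\otimes b_sb_s^\top .$$
Each row meets at most one summand. Each summand has mean squared Frobenius norm at most $3\nu(\hat P)$.

For the second term, condition on $\mathcal F$ and apply Lemma 1 to each entry. Row $(s,i)$ has conditional mean squared norm at most $CL^2/m$ times
$$r\,|\hat P^\top b_i|^2\|\hat P'\|_F^2\quad\text{in Route 1},\qquad d\sum_{s'}\|\hat P^\top(a_sa_{s'}^\top)\|_F^2\quad\text{in Route 2}.$$
The first expression has mean at most $Cr^2$. By permutation symmetry, the second has mean $d\,\mathbb E\|\hat P\|_F^2/r\le Cd$.

Thus $\nu(\hat S_j)$ is at most $Ck(drL+r^2L^2)/m$ in Route 1, and at most $Ck(r^2L^4+dL^2)/m$ in Route 2. For the chosen route this is at most $Ck(T_{\rm stat}+T_0)/m\le\delta/(3k)$. Applying Lemma 5 to $\hat S_1,\dots,\hat S_k$ completes the proof. ∎

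**Lemma 5.** *Let $P$ be a rank-$r$ orthogonal projection in dimension at most $d^2$, and let $k=1+\lceil2\log_2d\rceil$. Let $V_1,\dots,V_k$ be independent, with mean $P$ and $\nu(V_j)\le\nu\le1/(2k)$. Then $V=V_1\cdots V_k$ satisfies*
$$\mathbb EV=P,\qquad\nu(V)\le2k\nu,\qquad\mathbb E\|V-P\|_F^2\le3k\nu r .$$

*Proof.* Expand $V-P=\sum_{J\ne\emptyset}V_J$, where $V_J$ has the factor $V_j-P$ at positions $j\in J$ and $P$ elsewhere. Cross terms have mean zero by independence.

Integrating out one factor at a time gives $\nu(V_J)\le\nu^{|J|}$. If $V_J$ contains a factor $P$, integrating out the factors on both sides of it gives $\mathbb E\|V_J\|_F^2\le r\nu^{|J|}$. The remaining term contributes at most $d^2\nu^k\le\nu$. Finally, $\sum_{J\ne\emptyset}\nu^{|J|}=(1+\nu)^k-1\le2k\nu$. ∎

## E Proof of Theorem 4

Write $\Gamma=\Gamma(Y_0)$. Since $\mathbb E\langle B,Y_0Y_0^\top-I\rangle^2\le2\|B\|_F^2$, we have $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le2\delta r$.

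**Part (a).** Put $q=\gamma r$. Let $\hat\Pi$ and $\Pi$ project onto the bottom $2q$ eigenvectors of $\hat\Gamma$ and $\Gamma$ respectively.

The eigenvalues of $\Gamma$ are the independent variables $u_s^2$. Each $|u_s|$ is stochastically dominated by twice a standard exponential variable. The $2q$-th smallest of $r$ standard exponentials is a sum of $2q$ exponentials with means at most $2/r$. Hence $\mathbb E\operatorname{tr}\Pi\Gamma\le Cq^3/r^2$.

Since $\operatorname{tr}\hat\Pi\hat\Gamma\le\operatorname{tr}\Pi\hat\Gamma$,
$$\beta:=\mathbb E|\hat\Pi\theta_0|^2=\mathbb E\operatorname{tr}\hat\Pi\Gamma\le\mathbb E\operatorname{tr}\Pi\Gamma+2\sqrt{2q}\,\mathbb E\|\hat\Gamma-\Gamma\|_F\le Cr\big(\gamma^3+\sqrt{\gamma\delta}\big).$$
Given $\theta_0$ and $\hat\Pi$, the discarded features act as independent Gaussian noise of variance $|\hat\Pi\theta_0|^2$. By the formula for the mean of an inverse Wishart matrix, least squares with $r-2q$ features and $r-q$ samples has excess error
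$$\beta+(\beta+\sigma^2)\frac{r-2q}{q-1}\le\frac{C(\beta+\sigma^2)}\gamma .$$

**Part (b).** For fixed $B$ and $\theta$,
$$\mathbb E|B\mathcal X_0^\top\mathcal X_0\theta|^2=N_2(N_2+1)|B\theta|^2+N_2|\theta|^2\|B\|_F^2 .\tag{7}$$
Gaussian moments give
$$\mathbb E\,\theta_0^\top\Gamma\theta_0=3r,\qquad\mathbb E|\Gamma\theta_0|^2=15r,\qquad\mathbb E|\theta_0|^2\|\Gamma\|_F^2=3r^2+12r .$$
So with $\Gamma$ in place of $\hat\Gamma$, the excess error is exactly $r-3N_2+(15N_2^2+27N_2)/r$.

Given the training data, the entries of $\hat\Gamma-\Gamma$ are quadratic in $Y_0$. By (7) with $B=\hat\Gamma-\Gamma$ and by (G2), the two predictors differ by at most $C\delta r$ in mean square. The triangle inequality in $L^2$ gives the stated bound. ∎
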